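# EXACT GENERATION OF UNIFORM POINTS BY A FINITE SEQUENCE OF LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stereological (hit-and-run) algorithm is run along a prescribed finite sequence of directions in $\mathbb R^d$, $d\ge2$. We ask whether its output can be exactly uniform from every starting point. This is shown to be possible for a pyramid with a cubic base truncated at no more than half its height, and for the regular polygons with $2^k$ sides. It is also possible for any finite union of grid cubes, once a suitably placed box of arbitrarily small volume has been added. It is impossible for ellipsoids and for convex polygons without parallel sides.

Keywords: exact simulation, hit-and-run, Markov chain, products of projections.

## INTRODUCTION

This work asks whether a simulation by linear sections can terminate. Lantuéjoul (1996) generates a point of a domain by repeatedly moving it to a uniform position on a line through it. He bounds the error after $n$ iterations by $(1-\delta)^n$ for a bounded domain, and observes much faster convergence in practice. In a closing example he recommends taking the sections in a fixed order. Could a well chosen order make the error zero?

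The method goes back to Turčin (1971) for fixed directions, and is known as hit-and-run for random ones (Smith, 1984). For convex bodies, the geometric rate has been greatly improved by Lovász and Vempala (2006) and by Kook and Vempala (2026). Exact samples are usually obtained at the price of a random running time (Propp and Wilson, 1996). Termination after a fixed number of iterations is obvious for a parallelepiped, whose coordinates are independent. We know of no earlier convex example.

The algorithm and the results are stated first. A criterion for exactness is then established and applied to three families of domains. Two obstructions follow. The final discussion deals with related work and with the cases left open.

## THE ALGORITHM

Let $D$ be a bounded open subset of $\mathbb R^d$, $d\ge2$, and let $\theta_1,\dots,\theta_n$ be directions fixed in advance.

i) choose any $x\in D$ and put $j=1$.
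ii) draw the line $L$ through $x$ with direction $\theta_j$.
iii) replace $x$ by a uniform point of $L\cap D$.
iv) stop if $j=n$; otherwise increase $j$ and return to ii).

The domain is called *exact* if, for some sequence of directions, the output is uniform over $D$ for every starting point. This property is invariant under affine maps.

As an illustration, take the trapezoid $1<s<2$, $0<y<s$, and start from $(s_0,y_0)$. After the four directions $(0,1),(1,0),(1,1),(0,1)$, the point has density

$$\frac{s+s_0-3/2}{s\,s_0}. \tag{1}$$

The starting point survives only through one coefficient. We shall see that two further directions $(1,t),(1,1-t)$, for a suitable $t$, followed by the first four again, remove this coefficient.

The following statements will be proved.

**a)** *For $1<c\le2$, the truncated pyramid*

$$F_d=\{(s,y_1,\dots,y_{d-1}):\ 1<s<c,\ 0<y_k<s\ \text{ for all }k\} \tag{2}$$

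*is exact, with fewer than $6^d/3$ iterations. Ten iterations suffice for every trapezoid whose longer base is at most twice the shorter.*

**b)** *Every regular polygon with $2^k$ sides, $k\ge2$, is exact.*

**c)** *Let $D_0$ be a finite union of open cubes of a regular grid in $\mathbb R^d$. There are open boxes $\Sigma$ of arbitrarily small volume such that $D_0\cup\Sigma$ is exact. Hence every open set of finite volume differs from an exact domain by a set of arbitrarily small volume.*

**d)** *A convex polygon with no two parallel sides is not exact.*

**e)** *No ellipsoid of $\mathbb R^d$ is exact.*

Thus the regular octagon is exact, while the triangle, the regular pentagon and the disc are not.

## A CRITERION FOR EXACTNESS

Let $p$ be the uniform distribution over $D$, let $\langle\cdot,\cdot\rangle$ be the inner product of the real space $L^2(p)$, and let $\mathcal H$ be the subspace of functions with zero mean. Write $P_\theta f(x)$ for the mean of $f$ over $D\cap(x+\mathbb R\theta)$. This operator, called a *step*, is the orthogonal projection onto the functions that are constant along $\theta$.

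A product of steps is called a *word*. The adjoint of a word is the reversed word. The expected value of $f$ at the output of the algorithm is $P_{\theta_1}\cdots P_{\theta_n}f(x)$.

All our domains are convex or are finite unions of open boxes parallel to the axes. For such a domain and $f$ continuous on $\overline D$, the value $P_\theta f(x)$ is continuous in $\theta$ for almost every $x$. A word therefore depends strongly continuously on its directions, which range over the connected set $(S^{d-1})^n$.

The domain is exact if and only if some word vanishes on $\mathcal H$. Indeed, such a word gives a uniform output from almost every starting point. For a convex domain, steps preserve bounded continuous functions, so there is no exceptional point. For a union of boxes, a preliminary sweep through the $d$ coordinate directions makes the distribution absolutely continuous.

Suppose now that *some word has finite rank, but $D$ is not exact*. Choose a word $T$ whose rank $r\ge1$ on $\mathcal H$ is minimal. Put $V=T\mathcal H$, with basis $v_1,\dots,v_r$. Every word $W$ is injective on $V$, and $T$ may be replaced by $WT$ when convenient. We claim that

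$$\det\big(\langle Wv_i,v_j\rangle\big)>0\qquad\text{for every word }W. \tag{3}$$

This matrix has the same rank as the word $T^*WT$, so it is never singular. It is positive semidefinite when all the directions of $W$ coincide. Connectedness gives (3).

If $D$ is invariant under a reflection $\rho$ in a hyperplane, then moreover

$$\langle Wf,\rho Wf\rangle>0\qquad\text{for every word }W\text{ and every }f\in V\setminus\{0\}. \tag{4}$$

To see this, observe that the form $\langle Wf,\rho Wg\rangle$ on $V$ is symmetric. It is nondegenerate because $(\rho T^*W^*\rho)WT$ is a word. Its signature is therefore constant among words of a given length. When all the directions of $W$ are normal to the mirror, $\rho W=W$ and the form is positive definite.

To prove exactness, it is thus enough to find a word of finite rank and to contradict (3) or (4).

## TRUNCATED PYRAMIDS

Statement a) is proved by induction, starting from the interval $F_1$, which needs $n_1=1$ iteration.

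Let $X$ be an exact word for $F_{d-1}$, of length $n_{d-1}$, and write $y=y_{d-1}$. Lift the directions of $X$ to $\mathbb R^d$ so that they keep $y-ts$ constant, and call the resulting word $X_t$. Let $H$ be the product of the steps along $y_1,\dots,y_{d-1}$; it is the conditional expectation given $s$. With $P_y$ the step along $y$, put

$$W_t=X_{1-t}^*X_t,\qquad Z=P_yW_0H .$$

For $0<a<1$, the sections $\{y=a\}$ and $\{s-y=a\}$ are affine copies of $F_{d-1}$. The word $X_0$ is exact on the former, and $X_1^*$ on the latter.

Let $f\in\mathcal H$ be bounded, and put $m=\langle1,1/s\rangle$ and $w=1/s-m$. The mean of $Hf$ over $F_{d-1}$ is $\alpha=\langle f,w\rangle/m$. Hence

$$X_0Hf=\alpha+h,$$

where $h$ vanishes for $y<1$. Since $c\le2$, the function $h$ is supported in $\{s-y<1\}$. It follows that $X_1^*h=k(s-y)$, for a function $k$ supported in $(0,1)$. The step $P_y$ turns this into $s^{-1}\int k$.

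So $Zf$ is the sum of $\alpha$ and a multiple of $1/s$. The multiple is determined by the zero mean, which gives

$$Zf=-\frac{\langle f,w\rangle}{m^2}\,w,\qquad f\in\mathcal H. \tag{5}$$

For $d=c=2$ this is formula (1).

By (5), $\langle w,W_0w\rangle=\langle w,Zw\rangle<0$. On the other hand, $\langle w,W_{1/2}w\rangle=\|X_{1/2}w\|^2\ge0$. There is therefore some $t\in(0,1/2]$ with $\langle w,W_tw\rangle=0$, and then

$$ZW_tZ=0\quad\text{on }\mathcal H. \tag{6}$$

This word has length $n_d=6n_{d-1}+2d$. Thus $n_2=10$, and in general

$$n_d=\frac{47}{150}\,6^d-\frac{2d}{5}-\frac{12}{25}.$$

Each trapezoid in a) is a parallelogram or an affine image of some $F_2$, which finishes the proof.

## REGULAR POLYGONS

The square being obvious, let $D$ have $N=2^k\ge8$ sides, at distance 1 from the origin. Side $a$ has normal $\nu_a=(\cos(2\pi a/N),\sin(2\pi a/N))$. Let $P_a$ be the step parallel to side $a$. Its chords join side $b$ to side $2a-b$.

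**A word of finite rank.** Order the residues modulo $N/2$ by reading their binary digits backwards, and call them $a_0=0,\ a_1=N/4,\dots$ Thus $b$ precedes $a$ exactly when $a$ has a 1 in the lowest digit where the two differ. The position of this digit depends only on the power of 2 dividing $b-a$. Consequently

$$\{a_0,\dots,a_j\}\ \text{ is invariant under }\ b\mapsto2a_{j+1}-b. \tag{7}$$

Write $P_{a_j}\cdots P_{a_0}f(z)=g_j(z\cdot\nu_{a_j})$, and put $G_j(z)=\int_0^{z\cdot\nu_{a_j}}g_j$. Call a side *tame at stage $j$* if the restrictions of $G_j$ to it form a finite dimensional space as $f$ varies.

The two sides with residue $a_j$ are tame at stage $j$, since $G_j$ is constant on each. On a chord $[z,z']$ of the next step, $g_{j+1}$ takes the value

$$\frac{G_j(z)-G_j(z')}{(z-z')\cdot\nu_{a_j}}.$$

Two tame sides joined by such chords therefore stay tame. By (7) and induction, the sides with residues $a_0,\dots,a_j$ are tame at stage $j$. At the last stage every side is tame, so the word has finite rank.

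Suppose that $D$ is not exact, and take $T$ and $V$ as in the criterion. Write $P_X=P_0$ and $P_Y=P_{N/4}$ for the conditional expectations given $x$ and given $y$. The range of $P_YP_X$ consists of even functions, meaning $f(-z)=f(z)$, and all steps preserve evenness. We may thus assume that $V$ consists of even functions.

Let $\mathcal H_X$ be the space of even functions of $x$ with zero mean. Let $\mathcal K$ be the closed span of all the $Wf$, with $W$ a word and $f\in V$.

**The space $\mathcal K$ contains $\mathcal H_X$.** The orthogonal projection $A$ onto $\mathcal K$ commutes with all steps.

Measure the angle $\theta$ from the vertical. Let $u_\theta(z)$ be the fraction of the area of $D$ lying to the left of the oriented line through $z$ with direction $\theta$. The map $g\mapsto g(u_\theta)$ is an isometry from $L^2(0,1)$ onto the range of $P_\theta$. Rotating the line about $z$ gives

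$$\partial_\theta u_\theta(z)=\ell_\theta\,\tau/|D|,$$

where $\ell_\theta=\ell_\theta(u)$ is the length of the chord and $\tau$ is the signed distance from its midpoint to $z$. This quantity has zero mean on every chord. For $g\in C^1[0,1]$, the curve $\theta\mapsto g(u_\theta)$ is therefore $C^1$ in $L^2(p)$, and its derivative is orthogonal to the range of $P_\theta$.

Since $A$ preserves that range, $\langle A[g(u_\theta)],h(u_\theta)\rangle$ has zero derivative for $g,h\in C^1[0,1]$. So there is an orthogonal projection $B$ of $L^2(0,1)$, independent of $\theta$, such that

$$A[g(u_\theta)]=(Bg)(u_\theta). \tag{8}$$

Let $g\in C^1[0,1]$. By (8) and Fubini's theorem, for almost every $z$ the function $\theta\mapsto(Bg)(u_\theta(z))$ has an absolutely continuous version. The map $\theta\mapsto u_\theta(z)$ is a local diffeomorphism wherever $\tau\ne0$. Hence $Bg$ is locally absolutely continuous on $(0,1)$, and

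$$(Bg)'(u_\theta)\,\partial_\theta u_\theta=A[g'(u_\theta)\,\partial_\theta u_\theta].$$

This holds first for almost every $\theta$, and then for all $\theta$, because both sides are continuous in probability.

The mean of $\tau^2$ on a chord is $\ell_\theta^2/12$, and $\ell_0$ is bounded away from zero. As $A$ is a self-adjoint contraction, it follows that $B$ is bounded on the Sobolev space $H^1(0,1)$, and that

$$\int(Bg)'\,h'\,\ell_\theta^4\,du=\int g'\,(Bh)'\,\ell_\theta^4\,du,\qquad g,h\in H^1. \tag{9}$$

Now restrict to functions symmetric about $1/2$, viewed on $(0,1/2)$. The operator $B$ annihilates constants. By (9), the map $g'\mapsto(Bg)'$ is self-adjoint on $L^2(\ell_0^4\,du)$ and commutes with multiplication by $(\ell_\theta/\ell_0)^4$.

Choose $\theta$ parallel to no side. Near $u=0$ we have $(\ell_\theta/\ell_0)^2=u/(c_0+c_1u)$ with $c_0>0$, and this ratio is continuous and positive on $(0,1/2]$. On some interval $(0,\eta)$ it is therefore injective, with values taken nowhere else. Our map then commutes with multiplication by every bounded function supported in $(0,\eta)$. So there is a fixed function $\kappa$ such that

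$$(Bg)'=\kappa\,g'\quad\text{on }(0,\eta). \tag{10}$$

Consider the Neumann problem $-(\ell_0^4\varphi')'=\lambda\varphi$ on $(0,1/2)$. Its eigenvalues are simple. Its nonconstant eigenfunctions form a basis of the functions with zero mean, and their derivatives have finitely many zeros.

By (9), $B\varphi$ solves the same problem as $\varphi$. Hence $B\varphi=\varphi$ or $B\varphi=0$. By (10), the same alternative holds for every nonconstant $\varphi$. So $A$ is either the identity or zero on $\mathcal H_X$. It is not zero, since it fixes $P_XV\neq\{0\}$. Thus $\mathcal H_X\subset\mathcal K$.

**A negative eigenvalue.** Let $\rho$ be the reflection exchanging $x$ and $y$, and let $b(x)$ be the half-height of $D$ above $x\in[0,1]$. On $\mathcal H_X$, the operator $S=P_X\rho$ is

$$Sg(x)=\frac1{b(x)}\int_0^{b(x)}g(t)\,dt .$$

It is self-adjoint and compact, and its eigenfunctions with nonzero eigenvalue are Lipschitz. For Lipschitz $g$,

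$$(Sg)'(x)=\frac{b'(x)}{b(x)^2}\int_0^{b(x)}t\,g'(t)\,dt. \tag{11}$$

Here $b=1$ up to $\tan(\pi/N)$, and $b'<0$ beyond. In particular $\mu=\|S\|>0$.

Suppose that $Sg=\mu g$ with $g\ne0$. Define $\tilde g\in\mathcal H_X$ by $\tilde g'=|g'|$ on $[0,1]$. By (11), the function $h=-S\tilde g-\mu\tilde g$ is nondecreasing there. The definition of $\mu$ gives $\langle h,\tilde g\rangle\le0$. Two nonconstant nondecreasing functions have positive covariance, so $h=0$.

This forces $|\int_0^{b}tg'|=\int_0^{b}t|g'|$ for values of $b$ arbitrarily close to 1. Thus $g'$ has constant sign and $g=\pm\tilde g$. But then $Sg=-\mu g$, which is absurd.

Hence $\mu$ is not an eigenvalue of $S$, and $-\mu$ is one. Let $\psi$ be a corresponding eigenfunction. Since $\psi\in\mathcal K$, there are a word $W$ and some $f\in V$ for which $g=P_XWf$ is not orthogonal to $\psi$. For large $j$,

$$\langle S^{2j}g,\rho S^{2j}g\rangle=\langle g,S^{4j+1}g\rangle<0. \tag{12}$$

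But $S^{2j}g=(P_XP_Y)^jP_XWf$, so (12) contradicts (4). This proves b).

## DOMAINS OF ARBITRARY SHAPE

Let $D_0$ be as in c), and call the last axis vertical. The cubes with a common vertical shadow form a *column*. Cut every column into $2N$ congruent *slices* by hyperplanes normal to the first axis. Group these into two *blocks* of $N$ consecutive slices. The probabilities $m_k$ of the blocks, under the uniform distribution over $D_0$, do not depend on $N$.

Mark one slice. Let $\mathcal F$ be the space of functions that are constant on each column, except that they may take another constant value on the marked slice.

**An idealized problem.** A *pair average* replaces a function, on two slices, by its mean over their union. We first show the following, for $N$ large. For every nonzero space $V\subset\mathcal F$ of functions with zero mean, some product of pair averages has a negative determinant in (3).

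Given an ordering $\omega$ of the slices, lay them end to end on $[0,1]$, with lengths equal to their probabilities. This defines an isometry $I_\omega$ from the functions constant on slices into $L^2(0,1)$.

Suppose that $\omega'$ results from exchanging two neighbours in $\omega$, and let $Q$ be their pair average. Then $I_{\omega'}Q=\overline QI_\omega$, where $\overline Q$ averages over the interval they occupy. For a fixed Lipschitz function $g$, we have $\|g-\overline Qg\|^2=O(N^{-3})$.

Start from an ordering $\omega_0$ that lists the blocks one after another, in a fixed order. Any $\omega$ is reached in $n=O(N^2)$ exchanges. Pythagoras' theorem and induction give

$$\|g-\overline Q_n\cdots\overline Q_1g\|^2\le\sum_j\|g-\overline Q_jg\|^2=O(1/N). \tag{13}$$

Approximate the indicators of the block intervals by Lipschitz functions. The product $U=Q_n\cdots Q_1$ then satisfies $\|I_\omega Uv-I_{\omega_0}v\|\to0$, uniformly over $\omega$ and over unit vectors $v$ constant on blocks. For two such vectors,

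$$\langle Uv,v'\rangle=\sum_{k,l}\pi_{kl}\,v(k)\,v'(l)+o(1). \tag{14}$$

Here $\pi_{kl}$ is the length that block $l$ occupies, under $\omega$, in the original interval of block $k$.

Every nonnegative matrix $\pi$ with both margins equal to $(m_k)$ can be obtained up to $O(1/N)$. It suffices to divide the slices of block $l$ into groups of probabilities about $\pi_{kl}$, and to order the groups by $k$.

Let $v_1,\dots,v_r$ be orthonormal, constant on blocks and of zero mean. Put $\delta=\min m_k$, $\varepsilon_1=-1$ and $\varepsilon_i=1$ for $i>1$. Choose

$$\pi_{kl}=m_km_l\Big(1+\delta\sum_i\varepsilon_iv_i(k)v_i(l)\Big). \tag{15}$$

This matrix has the right margins, and it is nonnegative because $\sum_iv_i(k)^2\le1/m_k$. By (14), the matrix $\langle Uv_i,v_j\rangle$ is close to $\delta\,\mathrm{diag}(-1,1,\dots,1)$. Fix $N$ so large that its determinant is negative for every such family.

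The operator $E$ that averages over every block is a limit of products of pair averages. It is injective on $\mathcal F$: an unmarked block gives the value on its column, and the marked block then gives the remaining value. For $V\subset\mathcal F$, choose $U$ as above for the space $EV$. Then $EUE$ has a negative determinant on $V$, and so does a nearby product of pair averages.

By compactness of the Grassmannians, a finite list of products serves for all $V$. The negative sign survives uniformly small perturbations of $V$, of the products and of the inner product.

**Realization by linear sections.** Let $\Sigma$ be an open box with the same shadow as the marked slice, of thickness $h$, placed at a large altitude $R$. Put $D=D_0\cup\Sigma$.

A coordinate sweep whose last step is vertical has finite rank. Its range lies in $\mathcal F$, each function being extended to $\Sigma$ by its marked value.

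For a slice $\sigma$, take the direction from the centre of its shadow, at altitude 0, to the centre of $\Sigma$. As $R\to\infty$ this direction becomes vertical, while the lines through $\Sigma$ meet $D_0$ within $O(1/R)$ of $\sigma$. On functions constant on each slice and on $\Sigma$, the step therefore differs in $L^2$ by $o(1)$ from averaging over $\sigma\cup\Sigma$.

Alternating these averages for two slices $\sigma,\sigma'$ converges to the average over $\sigma\cup\sigma'\cup\Sigma$. On $D_0$, this differs from the pair average by $O(h)$ times the supremum norm, which no averaging increases.

Choose $h$ small, then the number of alternations large, and finally $R$ large. Every product in the finite list is then approximated by a word of $D$, as closely as required.

If $D$ were not exact, we could apply the coordinate sweep after $T$, so that $V\subset\mathcal F$. Up to $O(h)$, the unit vectors of $V$ would have zero mean over $D_0$. One of our words would then contradict (3).

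Finally, an open set of finite volume is approximated in volume by finite unions of grid cubes. This proves c).

## TWO OBSTRUCTIONS

Since $P_\theta^2=P_\theta$, consecutive directions may be assumed nonparallel. A single step is never exact, so $n\ge2$.

**Polygons without parallel sides.** Let $\xi_j$ be a nonzero linear form vanishing on $\theta_j$. On the chord $\xi_{j+1}=q$, the form $\xi_j$ ranges over an interval $(b_j^-(q),b_j^+(q))$. The functions $b_j^\pm$ are piecewise affine. Their slopes are never equal, because no two sides are parallel.

Start from $g_1=1_{\{\xi_1>t\}}$. The successive steps give

$$g_{j+1}(q)=\frac1{b_j^+(q)-b_j^-(q)}\int_{b_j^-(q)}^{b_j^+(q)}g_j. \tag{16}$$

If the word is exact, $g_n$ is constant for every $t$.

Build a tree of functions of $x$, where $x$ ranges over an open interval $I$ of values of $\xi_n$. The root, at level $n$, is $x$ itself. A node $q$ at level $j+1$ has the children $q^\pm=b_j^\pm\circ q$, and constant children are discarded. By shrinking $I$ at each level, we may assume that all nodes are affine. Give the edge leading to $q^\pm$ the weight

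$$\frac{\pm\dot q^\pm}{q^+(x)-q^-(x)}, \tag{17}$$

the dot denoting the slope. For a leaf $\gamma$, let $q_\gamma$ be its affine function and let $w_\gamma$ be the product of the weights along its branch.

Attach to each node $q$ at level $j$ the function $\Gamma=g_j\circ q$. By (16), a node and its children satisfy

$$\big((q^+-q^-)\Gamma\big)'=\dot q^+\Gamma^+-\dot q^-\Gamma^-,$$

where a discarded child contributes nothing. By induction, the function at level $j\ge2$ is piecewise smooth and of class $C^{j-2}$. The jumps of its derivative of order $j-1$ are obtained from the corresponding jumps for its children by the weights (17). The jump of $g_n^{(n-1)}$ at $x$ is therefore

$$\sum_{\gamma:\ q_\gamma(x)=t}\operatorname{sign}(\dot q_\gamma)\,w_\gamma(x). \tag{18}$$

Exactness makes (18) vanish for all $x\in I$ and all $t$. Except for finitely many $x$, distinct affine functions $q_\gamma$ take distinct values, so the sign is common to all terms of (18). Summing over the possible values of $t$ gives $\sum_\gamma w_\gamma=0$. This is an identity between rational functions, so it remains valid outside $I$.

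Now multiply each weight (17) by $x$ and let $x\to\infty$. The limits are $\pm\dot q^\pm/(\dot q^+-\dot q^-)$, and at every node they add up to 1. Hence

$$\lim_{x\to\infty}x^{n-1}\sum_\gamma w_\gamma(x)=1.$$

This contradiction proves d).

**Ellipsoids.** It is enough to treat the unit ball, with unit vectors $\theta_j$. Write $z=y+t\theta$ with $y\perp\theta$. For a polynomial $f=\sum_kf_k(y)t^k$,

$$P_\theta f=\sum_{k\ \mathrm{even}}\frac{f_k(y)\,(1-|y|^2)^{k/2}}{k+1}. \tag{19}$$

This is a polynomial of no larger degree.

Choose an additional unit vector $\theta_{n+1}$ not parallel to $\theta_n$, and put $c_j=(\theta_j\cdot\theta_{j+1})^2-1\ne0$. Let $\mathcal R$ be the subring of $\mathbb R$ generated by $1/2$, the coordinates of the $\theta_j$, and the $1/c_j$. Take a maximal ideal $\mathfrak m$ of $\mathcal R$. A field that is finitely generated as a ring is finite, so $\mathcal R/\mathfrak m$ has an odd prime characteristic $q$. Work with coefficients in the local ring $\mathcal R_{\mathfrak m}\subset\mathbb R$.

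For $f$ of degree at most $q-1$, let $f^\circ$ be its homogeneous part of degree $q-1$. The polynomial $qP_\theta f$ again has coefficients in $\mathcal R_{\mathfrak m}$. Modulo $\mathfrak m$, only the term $k=q-1$ of (19) survives:

$$qP_\theta f\equiv f^\circ(\theta)\,(1-|y|^2)^{(q-1)/2}.$$

Start from $f=(z\cdot\theta_1)^{q-1}$. Induction gives

$$\big(q^nP_{\theta_n}\cdots P_{\theta_1}f\big)^\circ(\theta_{n+1})\equiv(c_1\cdots c_n)^{(q-1)/2}\not\equiv0. \tag{20}$$

The image of $f$ has degree $q-1$ and is not constant. This proves e).

## DISCUSSION

Prescribing the directions matters. With independent uniform directions, the transition operator is the mean of the $P_\theta$. It is self-adjoint and nonzero on $\mathcal H$, so none of its powers vanishes there.

Several ingredients have earlier counterparts.

i) Gibbs samplers are treated as products of projections by Diaconis, Khare and Saloff-Coste (2010). For the disc, the angles between the ranges of the $P_\theta$ were computed by Hamaker and Solmon (1978), and the planar case of e) can be read from their formulas. Following chords from one boundary point to the next goes back to John (1941).

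ii) The order in (7) is used to accelerate tomographic reconstruction (Guan and Gordon, 1994). Powers of two also govern exact averaging by pairs on a finite set (Shi et al., 2016).

iii) The approximation of rearrangements by products of conditional expectations is due to Cherny and Grigoriev (2007). The inequality in (13) is the noncommutative union bound of Sen (2012).

The sections of higher dimension suggested by Lantuéjoul shorten the first construction. Replace $H$ and $P_y$ by the section $s=$ constant, and $X_t$ by the section $y-ts=$ constant. The proof of (6) is unchanged, so ten hyperplane sections simulate $F_d$ exactly in every dimension.

The results establish existence and make no claim of efficiency. No bound on the number of iterations is given in b) or c), and the box in c) may lie very far from $D_0$.

Nor is the classification complete. We have not decided the trapezoids with base ratio above 2, the regular polygons whose number of sides is even but not a power of two, or the simplex in dimension $d\ge3$.
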